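# Dynamic Resource Allocation: Centroids and the Optimality of Bid Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requests for bundles of resources arrive over $T$ periods, inventory may be restocked, and each request is accepted or rejected on arrival. A bid-price policy fixes one price per resource before each period and accepts the requests whose reward covers the price of their bundle. Such policies are known to be suboptimal. We compare them directly with the optimal online policy and prove the following. (i) With finitely many request types, they lose at most a constant, for *every* joint law of demand and restock. The constant is linear in the number of types, and this order is tight. (ii) For generic rewards, the optimal policy itself follows bid prices on all but a bounded expected number of requests. (iii) With independent periods, the loss is $\mathcal O(\log T)$, and $\mathcal O(\sqrt{\log T})$ without restock, however many types there are. (iv) If, in addition, rewards are generic and inventories fluctuate by single units, bid prices are *exactly* optimal outside a boundary layer. When all resources are restocked, that layer has constant width. Thus centroids, which were introduced to analyze a resolving heuristic under stationary demand, describe the decisions of the dynamic program itself.

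**Keywords:** network revenue management • bid prices • online packing • optimal policy • restock

## 1. Introduction

A controller holds inventories of $d$ resources and faces requests of $n$ types over $T$ periods. Accepting a type-$j$ request earns $v_j$ and uses up a bundle $A_j$ of resources. New units may be delivered along the way. Without deliveries, this is the network revenue management problem.

A standard way to control such a network is to choose a price vector $\lambda\in\mathbb R^d_{\ge0}$ and accept the types in
$$\mathcal K(\lambda):=\{j: v_j\ge\lambda'A_j\}. \tag{1}$$
The optimal policy instead compares $v_j$ with the opportunity cost of the bundle $A_j$, and opportunity costs need not add up across resources. Talluri and van Ryzin [16] show that (1) is therefore not optimal in general, and that it loses $\mathcal O(\sqrt T)$ when capacities and demand are scaled together.

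Vera, Arlotto, Gurvich, and Levin [17] identify a family of acceptance sets, the *centroids*, that depends on $(A,v)$ but not on demand. For generic rewards these are exactly the sets (1). Their BudgetRatio policy moves among centroids and has constant regret when arrivals are i.i.d. and restock is slow. Their Figure 1 also displays the numerically computed action regions of the optimal policy in a two-resource example.

Their analysis rests on an offline bound that can be out of reach when restock is fast or demand is correlated. The centroids, however, are the same in all these settings. This raises the question that we answer here: do centroids describe the *optimal* policy, whatever the demand and the restock?

### 1.1. Methodology: Exchanges in Place of the Offline Bound

An acceptance set fails to be a centroid only if some of its requests can be traded for rejected ones that use no more resources and pay more. We call such a trade an exchange. Only one request arrives in a period, so an exchange cannot be carried out at once. We overcome this in three ways.

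First, we carry out exchanges *over time*, keeping a bounded ledger of the unfinished ones. Second, when periods are independent, we carry them out *across inventory levels*, by averaging the value function. Third, we show that unit fluctuations of inventory make opportunity costs so nearly additive that an optimal acceptance set admits no profitable exchange.

### 1.2. Implications

**1.2.1. Every Policy Has a Bid-Price Version.** Any online policy can be converted into a bid-price policy at a bounded cost on every sample path. The conversion solves at most $n+1$ linear programs (LPs) per period and uses no information about demand.

**1.2.2. The Actions of the Dynamic Program.** Of the $2^n$ acceptance sets, only $\mathcal O(n^d)$ are centroids when rewards are generic. Under the conditions of our exactness result, no other set is ever optimal in the interior of the state space.

**1.2.3. The Role of Restock.** Restock can rule out constant regret against the offline bound. Yet at any positive rates it smooths the value function and makes the centroid description exact.

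## 2. Model and Overview of Results

Type $j\in[n]$ pays $v_j>0$ and consumes the nonzero column $A_j$ of $A\in\mathbb N^{d\times n}$. We write
$$\bar v=\max_jv_j,\qquad L=\max_j|A_j|_1,\qquad |A|=\sum_{i,j}A_{ij},$$
so that $n\le|A|\le nL$. The initial inventory is $I^0\in\mathbb N^d$. Unit vectors are denoted $\mathbf e_i$, and $\mathbf e$ is the vector of ones.

Each period $t\in[T]$ brings one *event*: a request, a restock vector in $\mathbb N^d$, or nothing (the *idle* event). The cumulative restock is $\mathfrak Z^t$. A period of [17], which has a restock followed by a request, is two periods here. Events are adapted to a filtration $(\mathcal F_t)$ that may also carry forecasts and randomization. Their joint law is arbitrary unless we say otherwise.

An *online policy* $\pi$ chooses an $\mathcal F_{t-1}$-measurable set $\mathcal K^t$ of types that fit in the inventory on hand. It accepts the period-$t$ request if its type is in $\mathcal K^t$. This covers every rule that decides from the past and the current type. The vector $Y^{\pi,t}$ counts acceptances through period $t$, so $AY^{\pi,t}\le I^0+\mathfrak Z^t$.

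A *bid-price policy* chooses an $\mathcal F_{t-1}$-measurable $\lambda^t\ge0$ and accepts the types in $\mathcal K(\lambda^t)$ that fit. Let $V^*_{\rm on}$ and $V^*_{\rm bid}$ be the largest values of $\mathbb E[v'Y^{\pi,T}]$ over online and bid-price policies, respectively.

Periods are *independent* if the period-$t$ event is independent of $\mathcal F_{t-1}$; its law may vary with $t$. In that case, $V^t(x)$ denotes the optimal expected reward from periods $t+1,\dots,T$, starting with inventory $x$. For $A_j\le x$, the opportunity cost is
$$\theta^t_j(x):=V^t(x)-V^t(x-A_j).$$
An *optimal acceptance set* at $(t,x)$ consists of types that fit, includes all those with $v_j>\theta_j^t(x)$, and excludes those with $v_j<\theta^t_j(x)$.

### 2.1. Centroids and Exchanges

**Definition 1** (Centroid). A set $\mathcal K\subseteq[n]$ is a centroid if there is $\lambda\ge0$ with $v_j\ge\lambda'A_j$ for $j\in\mathcal K$ and $v_j\le\lambda'A_j$ for $j\notin\mathcal K$.

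By complementary slackness, this is equivalent to [17, Definition 7].

**Definition 2** (Exchange). An exchange is a nonzero $z\in\mathbb R^n$ with $Az\le0$. It is *elementary* if it spans an extreme ray of the intersection of $\{z:Az\le0\}$ with a closed orthant. It *conforms* to $c\in\mathbb R^n$ if $z_jc_j>0$ whenever $z_j\ne0$. The *margin* of the network is
$$\delta:=\min\{|v'z|/|z|_1: z\text{ is an elementary exchange}\}.$$
Rewards are *generic* if $\delta>0$.

Nongeneric rewards lie in finitely many hyperplanes. The margin plays the role that $\delta$-complementarity plays in [17]. It equals $1/2$ in the base example of that paper.

### 2.2. The Ledger Algorithm

Algorithm 1 simulates a reference policy $\pi$, with its own inventory, on the observed events. Its ledger records in $a_j$ the unsettled type-$j$ requests that passed the price test but were rejected by $\pi$. The entry $r_j$ records those that failed the test but were accepted by $\pi$.

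**Algorithm 1** (Ledger Policy). Set $a=r=0\in\mathbb R^n$. In each period $t$:

1. Obtain the acceptance set $\mathcal K^t$ of $\pi$. Put $c_j=-r_j$ for $j\in\mathcal K^t$ and $c_j=a_j$ for $j\notin\mathcal K^t$.
2. While an elementary exchange $z$ with $v'z\ge0$ conforms to $c$, *settle* it: scale $z$ so that $\max_{j:z_j\ne0}z_j/c_j=1$, and set $a\leftarrow a-z^+$, $r\leftarrow r-z^-$, $c\leftarrow c-z$.
3. Post $\lambda^t\ge0$ such that $c_j(v_j-(\lambda^t)'A_j)<0$ whenever $c_j\ne0$.
4. If a type-$j$ request arrives, accept it if $j\in\mathcal K(\lambda^t)$ and it fits. Add one to $a_j$ if $j\in\mathcal K(\lambda^t)\setminus\mathcal K^t$, and add one to $r_j$ if $j\in\mathcal K^t\setminus\mathcal K(\lambda^t)$.

Choices in steps 2 and 3 follow a fixed rule. Lemma 1 shows that step 3 is always possible. Let $N$ be the number of *disagreements*, that is, of requests on which $\mathcal K^t$ and $\mathcal K(\lambda^t)$ differ.

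### 2.3. Main Results

The next assumption is used only in item (iv) of the theorem.

**Assumption 1** (Unit Fluctuations). *Periods are independent. Each resource $i$ has a designated* unit event, *which is either the restock $\mathbf e_i$ or a request of a type $j(i)$ with $A_{j(i)}=\mathbf e_i$. There is $\epsilon>0$ such that, for each $i$, any two consecutive periods include one in which this event and the idle event both have probability at least $\epsilon$.*

If the unit event of $i$ is a request, let $H_i^t$ be the number of units of $i$ demanded after period $t$ by types that pay more than $v_{j(i)}$. If it is a restock, let $H_i^t=0$.

**Definition 3** (Interior State). For $M\ge2$, the state $(t,x)$ is $M$-interior if $\mathbb P[H_i^t>x_i-M]\le1/M$ for every $i$ with $x_i>0$.

The condition forces $x_i\ge M$, and it asks for nothing more when $H_i^t=0$. Otherwise, it says that better-paying demand alone is unlikely to exhaust resource $i$.

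**Theorem 1** (Optimality of Bid Prices).

i. *Constant loss: For every online policy $\pi$ and on every sample path, Algorithm 1 earns at least $v'Y^{\pi,T}-2\bar v|A|$. Hence, for every $T$, every $I^0$, and every law of demand and restock,*
$$V^*_{\rm on}-V^*_{\rm bid}\le2\bar v|A|.$$

ii. *Bounded disagreement: If rewards are generic and $\pi$ is optimal, then, again for every law,*
$$\mathbb E[N]\le2n+2\bar v|A|/\delta.$$

iii. *Any number of types: Let periods be independent and let $k_T=\lceil\log_2(T+1)\rceil$. Then*
$$V^*_{\rm on}-V^*_{\rm bid}\le18\,\bar v\,dL\,k_T.$$
*Without restock, the bound improves to $10\,\bar v\,dL\sqrt{k_T}$.*

iv. *Exact optimality: Let rewards be generic and let Assumption 1 hold. There is a constant $M$, polynomial in $(n,L,\bar v/\delta,1/\epsilon)$ and depending on nothing else, such that every optimal acceptance set at every $M$-interior state equals $\mathcal K(\lambda)$ for some $\lambda\ge0$.*

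Taking $\epsilon=\min\{\varrho_1,\dots,\varrho_d,1-\sum_i\varrho_i\}$ in item (iv) gives the following.

**Corollary 1** (Restock at Any Rate). *Consider the model of* [17], *with generic rewards and restock independent of requests. Suppose the restock probabilities satisfy $\varrho_i>0$ and $\sum_i\varrho_i<1$. There is an $M$, independent of the horizon and of the request probabilities, such that every optimal acceptance set is a centroid whenever each inventory is either zero or at least $M$.*

**Remark 1** (Tightness). Appendix A gives single-resource instances with $\bar v=1$ and $|A|=n$ in which bid prices lose at least $(n-1)/96\ge\sqrt T/34$. So item (i) has the right order in $n$, and item (iii) fails without independence. The appendix also shows that item (iv) fails without unit fluctuations.

**Remark 2** (Continuous Rewards). The proof of item (iii) treats one type at a time and then averages. With integrals in place of sums and near-maximizers in place of maximizers, it applies to arbitrary reward distributions on $(0,\bar v]$. No density or nondegeneracy condition is needed.

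### 2.4. Related Work

**2.4.1. Bid Prices Under General Demand.** Besides [16], the closest work is by Akan and Ata [1, 3]. In convex formulations that allow dependent demand, they show that optimal shadow prices form a martingale and construct near-optimal perturbed bid-price controls. For prices fixed before the period, their bound [3] involves the quadratic variation of demand. Item (i) concerns indivisible requests and the unperturbed rule (1), and its bound does not involve demand. For correlated arrivals, Jiang [13] obtains a constant-factor approximation, and Cetin et al. [8] compute policies that lose $\varepsilon T$. Algorithm 1 applies to such policies as a black box. We know of no earlier counterpart to item (iv) for general networks.

**2.4.2. Regret Against the Offline Bound.** Constant regret is attainable for finitely many i.i.d. types [2, 17, 18], although not in general with the dual prices of the resolved LP [12]. For regular continuous distributions, price-based policies achieve logarithmic or nearly logarithmic regret [7, 15]. These comparisons cannot give Theorem 1, because even the optimal policy can have polynomial regret under irregular rewards [5] or restock [9, 17], and linear regret under correlation [8].

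**2.4.3. Techniques.** The stability of centroids under small changes in rewards is from [17]; Lemma 2 is a version of it. The bounded ledger is related to the perceptron cycling theorem [6] and to the vector-balancing method of Bárány and Grinberg [4]. Cohen et al. [10] use posted prices to emulate online algorithms for metric problems. Mollifying a solution of a Bellman equation is a familiar device in numerical analysis [14]; Section 5 adds a telescoping sum over smoothing levels. Section 6 uses a discrete form of the martingale property in [1, 3]. The lower bound adapts the adverse-selection mechanism of Glosten and Milgrom [11].

## 3. Overview of the Approach

### 3.1. The Ledger in One Dimension

Take one resource and two types of unit size with $v_1>v_2$. The only set that is not a centroid is $\{2\}$. Suppose that $\pi$ keeps offering it, and that Algorithm 1 starts by accepting both types.

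When a type-1 request arrives, the algorithm accepts it and records $a_1=1$. Step 3 then forces it to close type 1, and with it type 2. When a type-2 request arrives, the algorithm rejects it and records $r_2=1$. The ledger now holds the exchange $\mathbf e_1-\mathbf e_2$, which is settled.

The algorithm has used the same inventory as $\pi$ and has earned $v_1-v_2$ more. Every two disagreements yield this gain, so an optimal $\pi$ cannot allow many. Section 4 extends the argument to networks.

### 3.2. Value Functions

If a value function were affine, its gradient would be an exact bid price. Section 5 takes prices from gradients of smoothed value functions. Smoothing creates a gain through Jensen's inequality, and the gain at one level of smoothing pays for the pricing errors at the next.

Section 6 shows that, under Assumption 1, the true value function is already nearly affine at unit scale. The remaining error acts as a small perturbation of rewards, which leaves the centroids unchanged.

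## 4. Exchanges and Constant Loss

The proofs of Lemmas 1–4 are in Appendix B.

**Lemma 1** (Exchange or Price). *For every $c\in\mathbb R^n$, either an elementary exchange $z$ with $v'z\ge0$ conforms to $c$, or there is $\lambda\ge0$ with $c_j(v_j-\lambda'A_j)<0$ whenever $c_j\ne0$. One LP finds such a $z$ or $\lambda$.*

**Lemma 2** (Approximate Prices Suffice). *Let $0\le\eta<\delta$ and $\lambda\ge0$. Suppose that $v_j\ge\lambda'A_j-\eta$ for $j\in\mathcal K$ and $v_j\le\lambda'A_j+\eta$ for $j\notin\mathcal K$. Then $\mathcal K=\mathcal K(\tilde\lambda)$ for some $\tilde\lambda\ge0$.*

**Lemma 3** (Blocking). *Fix a sample path and mark some of its requests. Let $\hat Y^t$ count marked requests through period $t$. Suppose that $A\hat Y^t\le I^0+\mathfrak Z^t+b$ for all $t$, where $b\in\mathbb N^d$. A controller that accepts exactly the marked requests that fit turns away at most $|b|_1$ marked requests.*

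**Proposition 1** (Pathwise Comparison). *Algorithm 1 is a bid-price policy, and on every sample path its reward is at least*
$$v'Y^{\pi,T}-2\bar v|A|+\delta\,(N-2n)^+.$$

**Proof.** Each settlement sets an entry of $c$ to zero and changes no sign, so step 2 ends after at most $n$ settlements. Lemma 1 then supplies $\lambda^t$, which is $\mathcal F_{t-1}$-measurable.

If $c_j>0$, then $j\notin\mathcal K^t$ and step 3 gives $j\notin\mathcal K(\lambda^t)$. If $c_j<0$, then $j$ belongs to both sets. A disagreement on type $j$ therefore requires $c_j=0$, so step 4 only increases ledger entries that are zero. Settlements decrease entries and keep them nonnegative. Hence $a,r\in[0,1]^n$ at all times.

Mark the requests that pass the price test, and let $\hat Y^t$ count them. Summing over the exchanges settled through period $t$, we have
$$\hat Y^t-Y^{\pi,t}=a^t-r^t+\sum z. \tag{2}$$
Every settled $z$ has $Az\le0$, so $A\hat Y^t\le I^0+\mathfrak Z^t+A\mathbf e$. By Lemma 3, the algorithm earns at least $v'\hat Y^T-\bar v|A|$.

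Each disagreement adds one unit to the ledger, and a settlement removes $|z|_1$ units. At time $T$, therefore, $\sum|z|_1\ge(N-2n)^+$. Each settled $z$ is elementary with $v'z\ge0$, so $v'z\ge\delta|z|_1$. Equation (2) now gives
$$v'\hat Y^T\ge v'Y^{\pi,T}-n\bar v+\delta(N-2n)^+.$$
The result follows because $n\le|A|$. □

**Proof of Theorem 1 (Items i and ii).** Item (i) is immediate. If $\pi$ is optimal, the expected reward of Algorithm 1 is at most $\mathbb E[v'Y^{\pi,T}]$. Taking expectations in Proposition 1 gives $\delta(\mathbb E[N]-2n)\le2\bar v|A|$. □

## 5. Independent Periods and Many Types

Let $\mathcal L$ be the class of nondecreasing functions $F:\mathbb R^d\to\mathbb R$ with $|F(x)-F(y)|\le\bar v|x-y|_1$. In period $t$, let $p^t_j$ be the probability of a type-$j$ request. Let $\xi^t$ be the restock vector, taken to be zero if the event is not a restock.

Ignoring inventory constraints, define the Bellman operator and its bid-price counterpart:
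$$\begin{aligned}
\mathsf T_tF(x)&=\mathbb E F(x+\xi^t)+\sum_jp^t_j\,[v_j+F(x-A_j)-F(x)]^+,\\
\mathsf B_tF(x)&=\mathbb E F(x+\xi^t)+\max_{\lambda\ge0}\sum_{j\in\mathcal K(\lambda)}p^t_j\,[v_j+F(x-A_j)-F(x)].
\end{aligned}$$
For a fixed acceptance set, the right-hand side is a constant plus an average of translates of $F$. Both operators are maxima of such maps. They are therefore monotone and preserve $\mathcal L$.

Let $\nu$ be the probability density on $\mathbb R^d$ proportional to $\exp(-|x|_1/(3L))$, and let $\nu^k$ be its $k$-fold convolution, with $\nu^0$ the identity.

**Proposition 2** (Smoothing Inequality). *For $F\in\mathcal L$ and $k\ge1$,*
$$\nu^k*\mathsf B_tF\ \ge\ \mathsf T_t(\nu^k*F)-\frac{\bar v}{2^k-1}.$$

**Proof.** Put $F_s=\nu^s*F$. The gradient of $F$ exists almost everywhere and lies in $[0,\bar v]^d$. For $s\ge1$, the function $F_s$ is continuously differentiable, with $\nabla F_s=\nu*\nabla F_{s-1}\ge0$. An average of maxima is at least the maximum of the averages, so
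$$\nu^k*\mathsf B_tF\ge\nu^{k-s}*\mathsf B_tF_s,\qquad s=1,\dots,k. \tag{3}$$
We bound $\mathsf B_tF_s(y)$ from below by using the price $\lambda=\nabla F_s(y)$. The first term of $\mathsf B_t$ contributes $\mathbb EF_k(\cdot+\xi^t)$ to the right-hand side of (3), for every $s$.

Fix a type $j$ and define
$$g_s=v_j-A_j'\nabla F_s,\qquad \Pi f(y)=\int_0^1f(y-\rho A_j)\,d\rho.$$
Then $v_j+F_s(y-A_j)-F_s(y)=\Pi g_s(y)$, and the chosen price accepts $j$ exactly when $g_s(y)\ge0$.

Write $g_s=\alpha-\beta$, where $\alpha=\nu*g_{s-1}^+$ and $\beta=\nu*g_{s-1}^-$. Let $\tilde y=y-\rho A_j$ with $\rho\in[0,1]$. We claim that
$$g_s(\tilde y)\,\mathbb 1_{\{g_s(y)\ge0\}}\ \ge\ \max\{\alpha(\tilde y)-2\beta(\tilde y),\,-\alpha(\tilde y)\}\ =\ 2g_s^+(\tilde y)-\alpha(\tilde y). \tag{4}$$
Because $|y-\tilde y|_1\le L$, each of $\alpha$ and $\beta$ changes by a factor of at most $e^{1/3}<\sqrt2$ between $y$ and $\tilde y$. If $g_s(y)\ge0$, then $\beta(\tilde y)\le2\alpha(\tilde y)$, so $\alpha(\tilde y)-\beta(\tilde y)$ dominates both terms of the maximum. If $g_s(y)<0$, then $\alpha(\tilde y)\le2\beta(\tilde y)$, so both terms are nonpositive. This proves (4).

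Set $u_s=\nu^{k-s}*\Pi g_s^+$ for $0\le s\le k$. Integrate (4) over $\rho$ and convolve with $\nu^{k-s}$. Since $\Pi$ commutes with convolution, type $j$ contributes at least $p_j^t(2u_s-u_{s-1})$ to the right-hand side of (3).

Now average (3) over $s$ with weights $2^{s-1}/(2^k-1)$, which do not depend on $j$. The sum telescopes:
$$\sum_{s=1}^k\frac{2^{s-1}(2u_s-u_{s-1})}{2^k-1}=\frac{2^ku_k-u_0}{2^k-1}\ge u_k-\frac{\bar v}{2^k-1},$$
where we used $u_k\ge0$ and $u_0\le\bar v$. Finally,
$$u_k(x)\ge[\Pi g_k(x)]^+=[v_j+F_k(x-A_j)-F_k(x)]^+.$$
Multiplying by $p^t_j$ and summing over $j$ completes the proof. □

**Proof of Theorem 1 (Item iii).** Take $k=k_T$, so that $2^k-1\ge T$. Let $\zeta$ have density $\nu^k$. Each coordinate of $\zeta$ is a sum of $k$ independent Laplace variables of scale $3L$, so $\mathbb E|\zeta|_1\le3dL\sqrt{2k}$.

Consider a fictitious system that accepts every request passing its price test and pays $\bar v$ for each unit of resource that it lacks. The real system can simulate it and post the same prices. By Lemma 3, with $b$ the vector of units paid for, the real reward is at least the fictitious net reward. In both cases below, $U^0(I^0)$ is the expected net reward of such a system. Hence $V^*_{\rm bid}\ge U^0(I^0)$.

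We also use the fact that $\mathsf T_t$ allows every decision that is feasible in the real problem. Thus, for a constant $\gamma$,
$$G\ge V^t-\gamma\ \text{ on }\mathbb N^d\quad\Longrightarrow\quad\mathsf T_tG\ge V^{t-1}-\gamma\ \text{ on }\mathbb N^d. \tag{5}$$

*Without restock.* Missing units can be paid for at the end. Set $U^T(x)=-\bar v|x^-|_1$ and $U^{t-1}=\mathsf B_tU^t$; these functions are in $\mathcal L$. On $\mathbb N^d$ we have $\nu^k*U^T\ge-\bar v\,\mathbb E|\zeta|_1$. Proposition 2, (5), and backward induction give
$$\nu^k*U^0\ge V^0-\bar v\,\mathbb E|\zeta|_1-\bar v\quad\text{on }\mathbb N^d.$$
Also, $U^0\ge\nu^k*U^0-\bar v\,\mathbb E|\zeta|_1$. The loss is therefore at most $\bar v(6dL\sqrt{2k}+1)\le10\bar vdL\sqrt k$.

*With restock.* Missing units are now paid for immediately. Let $\mathsf SF(x)=F(x^+)-\bar v|x^-|_1$. This operator preserves $\mathcal L$, and $\mathsf SF(x)\ge F(x)-\bar v|x^-|_1$. Set $U^T=0$ and $U^{t-1}=\mathsf B_t\mathsf SU^t$. With $h=6Lk$, define
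$$\Phi^t(x)=\mathbb E\,U^t(x+h\mathbf e+\zeta).$$
Using $y^+\le6Le^{y/(6L)}$ and $\mathbb Ee^{\zeta_i/(6L)}=(4/3)^k$, we obtain
$$\mathbb E(\zeta_i-h)^+\le6L\,(4/(3e))^k\le6L/T.$$
By the symmetry of $\zeta$, it follows for $x\ge0$ that
$$\mathbb E\,\mathsf SU^t(x+h\mathbf e+\zeta)\ge\Phi^t(x)-6\bar vdL/T.$$
Apply Proposition 2 to $F=\mathsf SU^t$, and use (5) with $G(x)=\mathbb E\,\mathsf SU^t(x+h\mathbf e+\zeta)$. Backward induction gives $\Phi^0\ge V^0-\bar v(1+6dL)$ on $\mathbb N^d$. Finally, $U^0\ge\Phi^0-\bar v(dh+\mathbb E|\zeta|_1)$. The loss is at most
$$\bar v\big(1+6dL+6dLk+3dL\sqrt{2k}\big)\le18\bar vdLk.\qquad\square$$

## 6. Exact Optimality

Assumption 1 holds throughout this section. Item (iv) follows from an estimate that does not require generic rewards.

**Proposition 3** (Opportunity Costs Are Nearly Additive). *Let $m,k\ge1$ be integers and let $M=m^2+(2m+1+k)L$. At every $M$-interior state $(t,x)$, there is $\lambda\ge0$ such that*
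$$|\theta^t_j(x)-\lambda'A_j|\le\frac{n\bar v}{k}+\frac{20k\bar vL^2}{\sqrt{\epsilon m}}\qquad\text{whenever }A_j\le x.$$

**Proof of Theorem 1 (Item iv).** Take $k=\lceil3n\bar v/\delta\rceil$ and $m=\lceil(60k\bar vL^2/\delta)^2/\epsilon\rceil$. The bound in Proposition 3 is then at most $\eta=2\delta/3$.

Reset $\lambda_i=\bar v$ wherever $x_i=0$. This does not affect the types that fit. Every positive coordinate of $x$ is at least $M\ge L$, so a type that does not fit uses a resource with $x_i=0$. Such a type satisfies $v_j\le\lambda'A_j$. Every optimal acceptance set therefore meets the hypothesis of Lemma 2. □

It remains to prove Proposition 3. The first ingredient is a set of elementary bounds.

**Lemma 4** (Value Function). *For every $t$:*

a. *$0\le V^t(x)-V^t(x-\mathbf e_i)\le\bar v$ whenever $x_i\ge1$.*

b. *If the unit event of $i$ is a request, this difference is at most $v_{j(i)}+\bar v\,\mathbb P[H_i^t\ge x_i]$.*

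c. *There is a concave nondecreasing $W^t$ on $\mathbb R^d_{\ge0}$ with $W^t-n\bar v\le V^t\le W^t$ on $\mathbb N^d$.*

The second ingredient says that $V^t$ has no sharp concave bends in the interior.

**Theorem 2** (Curvature Bound). *Let $M_0=m^2+(2m+1)L$. Let $(t,y)$ be $M_0$-interior, with $t+2m\le T$. For every column $u=A_j\le y$,*
$$2V^t(y)-V^t(y+u)-V^t(y-u)\le\kappa:=\frac{20\bar vL^2}{\sqrt{\epsilon m}}.$$

**Proof of Proposition 3.** Let $P=\{i:x_i>0\}$. If $t+2m>T$, the resources in $P$ cannot run out from either $x$ or $x-A_j$. Then $\theta_j^t(x)=0$, and $\lambda=0$ works.

Otherwise, restrict $W^t$ to the vectors supported on $P$. The point $x$ is in the relative interior of this domain, so there is a supergradient $\lambda$ at $x$. It is nonnegative by monotonicity, and we extend it by zero outside $P$.

Fix $u=A_j\le x$. For integers $|h|\le k$, put
$$g(h)=V^t(x+hu)-W^t(x)-h\lambda'u.$$
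Lemma 4(c) gives $g\le0$ and $g(0)\ge-n\bar v$. Each state $(t,x+hu)$ is $M_0$-interior, so Theorem 2 gives
$$g(h+1)-g(h)\ge g(h)-g(h-1)-\kappa,\qquad|h|<k.$$
Let $\beta=g(0)-g(-1)=\theta_j^t(x)-\lambda'u$. Summing increments on either side of zero yields
$$n\bar v\ge g(k)-g(0)\ge k\beta-\kappa k^2,\qquad n\bar v\ge g(-k)-g(0)\ge-k\beta-\kappa k^2.$$
Hence $|\beta|\le n\bar v/k+\kappa k$. □

### 6.1. Proof of Theorem 2

Along an optimal path, marginal values are bounded supermartingales, so their quadratic variation is bounded. Unit events turn curvature into quadratic variation, so curvature must be small on average. Curvature is also a submartingale, so it must be small at the start.

**6.1.1. A Nearly Optimal Path.** Let $P=\{i:y_i>0\}$. Start from $X^t=y$ and run the following policy for $2m$ periods: accept every request that is the unit event of a resource in $P$, and otherwise act optimally. Let $X^s$ be the inventory after period $s$.

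For $i\in P$ we always have $X_i^s\ge y_i-2mL$, which exceeds both $y_i-M_0$ and $L$. Since $H_i^s\le H_i^t$, Lemma 4(b) shows that each decision is within $\eta:=\bar v/M_0$ of optimal. Writing $\omega^{s+1}$ for the reward in period $s+1$,
$$\mathbb E[\omega^{s+1}+V^{s+1}(X^{s+1})\mid\mathcal F_s]\ge V^s(X^s)-\eta.$$

Let $w\in\mathbb Z^d$ be supported on $P$, with $|w|_1\le L$. The same decision is feasible at $X^s+w$, so
$$\mathbb E[\omega^{s+1}+V^{s+1}(X^{s+1}+w)\mid\mathcal F_s]\le V^s(X^s+w).$$
Define $D_w^s=V^s(X^s+w)-V^s(X^s)$, and let $\Delta$ denote the increment from $s$ to $s+1$. Subtracting the two displays and using Lemma 4(a),
$$\mathbb E[\Delta D^s_w\mid\mathcal F_s]\le\eta,\qquad|D^s_w|\le b:=\bar vL. \tag{6}$$

The process $Q^s=b-D_w^s$ lies in $[0,2b]$, and $(\Delta D_w^s)^2=(Q^{s+1})^2-(Q^s)^2+2Q^s\Delta D^s_w$. Summing expectations and using $M_0\ge2m$,
$$\sum_{s=t}^{t+2m-1}\mathbb E(\Delta D_w^s)^2\le4b^2+8mb\eta\le8b^2. \tag{7}$$

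**6.1.2. Curvature Persists.** Let $C^s=-D^s_u-D^s_{-u}$. The quantity to be bounded is $C^t$. By (6) and $M_0\ge m^2$,
$$C^t\le\mathbb EC^s+4m\eta\le\mathbb EC^s+4\bar v/m,\qquad t\le s\le t+2m. \tag{8}$$

**6.1.3. Curvature Creates Variation.** Choose a path $0=w_0,w_1,\dots,w_\ell=u$ with $w_l-w_{l-1}=\mathbf e_{i_l}$, where $\ell\le L$ and $i_l\in P$. Put
$$Z_l^s=D^s_{w_l-u}-D^s_{w_l}=V^s(X^s+w_l-u)-V^s(X^s+w_l).$$
Then $C^s=\sum_{l=1}^\ell(Z_l^s-Z_{l-1}^s)$. Let $q_l^s=\mathbb E[(\Delta Z_l^s)^2\mid\mathcal F_s]^{1/2}$. By (7) and the Cauchy–Schwarz inequality,
$$\sum_{s=t}^{t+2m-1}\mathbb Eq_l^s\le\sqrt{2m\cdot32b^2}=8b\sqrt m. \tag{9}$$

Suppose that, in period $s+1$, the idle event and the unit event of $i_l$ both have probability at least $\epsilon$.

- If the unit event is a restock, the value of $Z^{s+1}_{l-1}$ on that event equals the value of $Z_l^{s+1}$ on the idle event.
- If it is a request, the value of $Z_l^{s+1}$ on that event equals the value of $Z_{l-1}^{s+1}$ on the idle event.

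In either case, the common value is $\mathcal F_s$-measurable. It is within $q_l^s/\sqrt\epsilon$ of $Z_l^s$ and within $q^s_{l-1}/\sqrt\epsilon$ of $Z^s_{l-1}$. Thus
$$|Z_l^s-Z_{l-1}^s|\le(q_l^s+q_{l-1}^s)/\sqrt\epsilon.$$
If period $s+1$ lacks this property, then period $s+2$ has it. We then apply the bound at $s+1$ and add $|\Delta Z_l^s|+|\Delta Z^s_{l-1}|$. In both situations,
$$\mathbb E|Z_l^s-Z_{l-1}^s|\le\epsilon^{-1/2}\,\mathbb E\big[q_l^s+q_{l-1}^s+q_l^{s+1}+q_{l-1}^{s+1}\big].$$

Sum over $l$ and average over $s=t,t+2,\dots,t+2m-2$. By (9), the average of $\mathbb EC^s$ is at most $16bL/\sqrt{\epsilon m}$. Together with (8), this gives
$$C^t\le\frac{16\bar vL^2}{\sqrt{\epsilon m}}+\frac{4\bar v}{m}\le\kappa.\qquad\square$$

## 7. Concluding Remarks

Centroids are determined by the network and the rewards alone. Restricting a controller to them costs a constant under any demand and restock. With generic rewards and unit fluctuations, the restriction excludes no optimal decision at an interior state. Large losses of a bid-price heuristic are therefore due to its choice of prices, and not to the additive form of the rule.

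These results do not make the dynamic program easy to solve. Algorithm 1 needs a reference policy, and the prices in items (iii) and (iv) come from value functions. Two questions remain open.

i. *Many types.* We do not know whether the loss in item (iii) can be bounded independently of both $T$ and $n$.

ii. *The boundary layer.* Our $M$ is polynomial but large, and we have not determined its true order in $1/\delta$ and $1/\epsilon$.

## Appendix A. Limits of the Results

**Lemma A.1.** *For every integer $h\ge1$, there is a single-resource instance with unit consumption, $\bar v=1$, $n=4h+1$ types, and $T=2h^2$, in which $V^*_{\rm on}-V^*_{\rm bid}\ge h/24$.*

**Proof.** Let $f(z)=(2h+z)/(3h)$. The rewards are $f(z)$ for $z\in\{-h,-h+\frac12,\dots,h\}$. Let $m=h^2$ and $I^0=m$, with no restock.

Let $S^t$ be a simple symmetric random walk started at zero and stopped at the first time $\tau$ with $|S^\tau|=h$. In period $t\le\tau\wedge m$, a request arrives with reward $f((S^{t-1}+S^t)/2)$. Any other period up to $m$ is idle. Each of the last $m$ periods brings a request with reward $f(S^m)$. The controller observes only these events.

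A unit kept for the second half earns at most $f(S^m)$, and this amount can be collected. Because $f(S^t)$ is a martingale, the expected reward of any policy is at most
$$mf(0)-\frac1{6h}\,\mathbb E\sum_{t\le\tau\wedge m}\sigma^t(S^t-S^{t-1}),$$
where $\sigma^t$ indicates acceptance. Equality holds if all remaining units are sold in the second half.

Accepting exactly the down-steps in the first half earns $mf(0)+\mathbb E[\tau\wedge m]/(12h)$. A bid price that accepts the down-step request also accepts the up-step request, which pays more. Inventory never binds in the first half, so a bid-price policy earns at most $mf(0)$.

Finally, $\mathbb E[\tau\wedge m]=\mathbb E(S^m)^2\ge h^2\,\mathbb P[\tau\le m]$, and also $\mathbb E[\tau\wedge m]\ge h^2\,\mathbb P[\tau>m]$. Hence $\mathbb E[\tau\wedge m]\ge h^2/2$. □

To see that item (iv) needs unit fluctuations, take one resource with $A=(2,2,1)$ and the generic rewards $v=(4,3,1)$. Let every period after $t$ bring a type-1 request. Then $V^t(x)=4\lfloor x/2\rfloor$ for $x\le2(T-t)$. At every odd $x\ge3$ in this range, it is strictly optimal to accept type 3 and reject type 2. No price does both.

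## Appendix B. Proofs of Lemmas

**Proof of Lemma 1.** If $c=0$, any $\lambda\ge0$ works. Otherwise, let $s_j$ be the sign of $c_j$ on the support $J$ of $c$, and consider the feasible LP
$$\min\{\gamma:\ s_j(v_j-\lambda'A_j)\le\gamma\text{ for }j\in J,\ \lambda\ge0\}.$$
If its value is negative or $-\infty$, we obtain the required price. If not, its dual
$$\max\Big\{v'z:\ Az\le0,\ s_jz_j\ge0\text{ for }j\in J,\ z_j=0\text{ for }j\notin J,\ \textstyle\sum_{j\in J}s_jz_j=1\Big\}$$
has a nonnegative value. The dual polytope is a cross-section of a face of one of the cones in Definition 2. An optimal vertex is therefore an elementary exchange. It conforms to $c$ and has $v'z\ge0$. □

**Proof of Lemma 2.** Let $c_j=-1$ for $j\in\mathcal K$ and $c_j=1$ otherwise. Every exchange $z$ that conforms to $c$ satisfies
$$v'z\le\lambda'Az+\eta|z|_1<\delta|z|_1.$$
If $z$ is elementary, the definition of $\delta$ forces $v'z<0$. Lemma 1 then gives $\tilde\lambda\ge0$ with $v_j>\tilde\lambda'A_j$ on $\mathcal K$ and $v_j<\tilde\lambda'A_j$ off $\mathcal K$. □

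**Proof of Lemma 3.** Let $B^t\in\mathbb N^n$ count the marked requests turned away through period $t$. If the marked request of period $t$ does not fit for lack of resource $i$, then
$$(A\hat Y^t-AB^{t-1})_i>I_i^0+\mathfrak Z_i^t.$$
By hypothesis, this implies $(AB^{t-1})_i<b_i$. Turning the request away raises $(AB)_i$ by at least one. This can therefore happen at most $b_i$ times for resource $i$. □

**Proof of Lemma 4.** Monotonicity is clear. Fix $\gamma>0$. Let a controller with inventory $x-\mathbf e_i$ copy the optimal policy for $x$, with one exception. It skips the first accepted request that uses $i$ and either pays at most $\gamma$ or does not fit. From then on, it holds at least as much of every resource and can copy all decisions. Its loss is at most $\bar v$, which proves (a).

Now take $\gamma=v_{j(i)}$. The loss exceeds $\gamma$ only if the skipped request pays more than $\gamma$ and does not fit. In that case, all earlier accepted requests that use $i$ also paid more than $\gamma$. Together with the skipped request, they demanded at least $x_i$ units, so $H_i^t\ge x_i$. This proves (b).

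For (c), let $W^t(x)$ be the optimal value when any fraction of a request may be accepted. It is nondecreasing and at least $V^t$. It is concave because a convex combination of fractional policies is feasible for the same combination of initial inventories.

Given a fractional policy with cumulative acceptances $Y^s$, accept a type-$j$ request exactly when $\lfloor Y^s_j\rfloor$ increases. This is an online policy, and it is feasible because $A\ge0$. It loses at most $\sum_jv_j\le n\bar v$. □
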